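# Normality of High Dimensional Sieve GMM with Quantile-Type Moments: Sharp Growth Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the ordinary sieve GMM estimator in a semiparametric model with $d$ Euclidean and sieve coefficients and $q\ge d$ moment restrictions, both diverging with the sample size $n$. The moment function is a smooth term plus one indicator with a linear threshold, as in quantile instrumental variable regression. We assume i.i.d. data, identification, a bounded and well-conditioned design, and a conditional density with Lipschitz logarithm. The sieve error in the moments must be evenly spread and of order at most $\sqrt{q/n}$. We prove that the minimizer of the unsmoothed criterion is asymptotically linear in every direction if $(q^2+q^{1/2}d^2)/n\to0$, up to logarithmic factors. Smooth, nondegenerate functionals with negligible approximation bias are then asymptotically normal. Examples show that neither term can be removed within this class of models. For $q\asymp d$ the critical dimension is therefore $n^{2/5}$, up to logarithms. The proof uses an Efron–Stein type inequality in which all observations move at once.

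*Key words:* Generalized method of moments, high dimensional models, nonsmooth moments, over-identification, quantile restriction, sieve method

*JEL classification:* C12, C14, C26

## 1 Introduction and examples

This paper concerns moment restriction models with many Euclidean parameters, an unknown function and many restrictions, some of which are discontinuous in the parameters. The question is how large such a model can be before the Generalized Method of Moments (GMM) estimator loses its usual normal limit.

The model is that of Dong, Gao and Linton [11]:
$$\mathbb E[m(V_i,\alpha^\intercal X_i,g(Z_i))]=0,\qquad i=1,\dots,n.\tag{1.1}$$
Here $m$ has dimension $q$, $\alpha\in\mathbb R^p$, and $g$ is approximated by $k$ series terms. Write $d=p+k$. Theorem 3.2 of [11] gives normality of finitely many functionals of the sieve GMM estimator when $m$ is three times differentiable and $d^2/n\to0$. Quantile restrictions are thereby excluded.

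We let $V=(Y,U)$, where $Y$ is scalar and $U$ holds all other variables, including $X$ and $Z$. For $x=(x_1,x_2)^\intercal$ we take
$$m(V,x_1,x_2)=W\{\rho(U,x)+\iota\,1(Y\le\ell^\intercal x)\}.\tag{1.2}$$
The $q\times J$ matrix $W$ and the vectors $\iota\in\mathbb R^J$ and $\ell\in\mathbb R^2$ are known functions of $U$, with $\|\iota\|\le1$ and $\|\ell\|\le2$. The residual $\rho$ is smooth in $x$. We speak of the *smooth case* if $\iota\equiv0$ and of the *jump case* otherwise.

**Example 1.1** (Partially linear quantile model with endogeneity): Let $P(Y\le\alpha^\intercal X+g(Z)\mid\text{instruments})=\tau$, and let $W$ consist of $q$ functions of the instruments. Then (1.2) holds with $J=1$, $\rho=-\tau$, $\iota=1$ and $\ell=(1,1)^\intercal$.

**Example 1.2** (Smooth and mixed restrictions): The partially linear endogenous model and the partially linear logit model have the form (1.2) with $\iota=0$ and the outcome placed in $U$. Taking $J>1$ combines such restrictions with a quantile restriction on a second outcome.

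For smooth moments, Donald et al. [10] allow $q^2/n\to0$ with $d$ fixed, and Chang et al. [4] let both dimensions grow. Nonsmooth moments of fixed dimension are treated by Pakes and Pollard [19] and Chen et al. [6].

The closest results to ours are those of Chen and Pouzo [7], Chen et al. [8] and Chernozhukov et al. [9]. They cover sieve methods with more general nonsmooth residuals and greater ill-posedness. Their conditions control empirical process remainders uniformly over a neighbourhood of the parameter. To our knowledge, the critical growth of $(d,q)$ has not been determined there or elsewhere.

Explicit rates are available for convex, exactly identified quantile regression. He and Shao [14] require $d^3/n\to0$ up to logarithms, and He et al. [13] reach $d^{8/3}/n\to0$ by smoothing the loss. See also Belloni et al. [2].

Over-identification brings a further difficulty. The sample moments cannot all be set to zero, and the estimator uses the jumps to fit the part that remains. In fixed dimension and under misspecification, this produces the cube root rate found by Hong and Li [15], in the sense of Kim and Pollard [16]. In our setting it contributes a term $(qd)^{1/3}n^{-2/3}$ to the bound on the distance between the estimator and its linear approximation. That term is $o(n^{-1/2})$ only if $(qd)^2=o(n)$, which means $d=o(n^{1/4})$ when $q\asymp d$.

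We show that normality extends well beyond this range. Under the boundedness, density, identification and approximation conditions of Section 3, it holds for the unmodified estimator when
$$\frac{q^2+q^{1/2}d^2}{n}\to0\quad\text{up to logarithmic factors.}\tag{1.3}$$
Within the same class of models, both terms are needed. The first reflects the familiar many-instrument bias. The second reflects a bias from overfitting the jumps, which we exhibit in a model whose sieve error is of the order $\sqrt{q/n}$ of the sampling error.

Our strategy is to obtain a first order condition for a criterion that has no derivative. Moving the parameter alone destroys the fit to the jumps, so we move the data along with it. We shift most outcomes and redraw a few, in such a way that the distribution of the sample is preserved. Lemma A.1 shows that the minimum of the criterion hardly changes, and the redrawn observations supply the missing derivative. The lemma builds on the inequality of Efron and Stein [12] in its one-sided form (Boucheron et al. [3]) and on a telescoping argument as in Chatterjee [5]. Perturbing an estimator in one direction to extract a first order condition is a device used by Shen [20] and in [7].

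Section 2 defines the estimator. Section 3 gives consistency, normality and sharpness. Section 4 treats the Wald test, and Section 5 concludes. Lemmas and proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The model and the distribution of the data may depend on $n$.

## 2 Estimation procedure

Let $\Phi_k$ be a vector of $k$ orthonormal functions in a Hilbert space containing $g$. Let $\beta$ be the vector of coefficients of $g$, and let $\gamma_k=g-\beta^\intercal\Phi_k$. For $\theta=(\mathbf a^\intercal,\mathbf b^\intercal)^\intercal\in\mathbb R^d$ define
$$m_i(\theta)=m(V_i,\mathbf a^\intercal X_i,\mathbf b^\intercal\Phi_k(Z_i)),\qquad M_n(\theta)=\frac1n\sum_{i=1}^nm_i(\theta),$$
and put $M(\theta)=\mathbb EM_n(\theta)$ and $Q_n(\theta)=\|M_n(\theta)\|^2$. Up to a constant factor, $Q_n$ is the criterion of [11].

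Let $D_i$ be the $d\times2$ matrix $\operatorname{diag}(X_i,\Phi_k(Z_i))$, and let $\omega_i=W_i\iota_i$ and $R_i=D_i\ell_i$. Then
$$m_i(\theta)=W_i\rho(U_i,D_i^\intercal\theta)+\omega_i1(Y_i\le R_i^\intercal\theta).$$

The analysis is centred at a nonrandom point $\theta_n$, whose choice is discussed after Assumption 3.3. Let $\mathcal N_n$ be the closed ball around $\theta_n$ with radius $\kappa_n=\{q/(nd)\}^{1/4}$.

**Assumption 2.1** *The parameter set $\Theta_n$ contains $\mathcal N_n$, and the estimator $\widehat\theta=(\widehat\alpha^\intercal,\widehat\beta^\intercal)^\intercal\in\Theta_n$ satisfies*
$$Q_n(\widehat\theta)\le\inf_{\theta\in\Theta_n}Q_n(\theta)+o_P(n^{-1}).$$

We estimate $g$ by $\widehat g=\widehat\beta^\intercal\Phi_k$. The minimizer is generally not unique, and our results hold for every measurable selection.

## 3 Asymptotic theory

### 3.1 Consistency

All bounds are expressed through one sequence $L=L_n\ge\log n$. In the leading case $L$ is a power of $\log n$.

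**Assumption 3.1** *(a) For each $n$, $V_1,\dots,V_n$ are i.i.d., and $q\ge d$. (b) $\|W\|_F^2\le Lq$ and $\|D\|_F^2\le Ld$ almost surely. (c) $\|\mathbb EWW^\intercal\|\le L$ and $\|\mathbb EDD^\intercal\|\le L$.*

We do not require linear combinations of the regressors or instruments to be sub-Gaussian, or to have bounded fourth moments. Spline, wavelet and trigonometric bases violate such conditions but are covered here.

**Assumption 3.2** *Almost surely: (a) $\|\rho(U,D^\intercal\theta_n)\|\le L$, and the Jacobian of $\rho(U,\cdot)$ is bounded by $L$ and is $L$-Lipschitz. (b) In the jump case, $Y$ has a positive density $f(\cdot\mid U)$ on $\mathbb R$, and $\log f(\cdot\mid U)$ is $L$-Lipschitz.*

Part (b) holds for logistic, Laplace and Student errors, with any conditional location and with conditional scale bounded away from zero. It excludes exactly Gaussian tails. Under these assumptions $M$ is differentiable. Put
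$$G=\partial M(\theta_n)/\partial\theta^\intercal,\qquad\mu_n=M(\theta_n),\qquad\Xi=\operatorname{Var}\{m_1(\theta_n)\}.$$

**Assumption 3.3** *(a) The smallest singular value of $G$ is at least $1/L$. (b) $\|\mu_n\|\le L\sqrt{q/n}$, $\|G^\intercal\mu_n\|\le L/\sqrt n$, and $\|W^\intercal\mu_n\|\le L\sqrt{q/n}$ almost surely.*

There are two natural choices of $\theta_n$. If $\mathbb E\gamma_k^2(Z)=O(1/n)$, part (b) holds at $\theta_n=(\alpha^\intercal,\beta^\intercal)^\intercal$ once $L$ is replaced by a fixed power of itself. Alternatively, $\theta_n$ may be an interior minimizer of $\|M(\theta)\|$, so that $G^\intercal\mu_n=0$. The sieve error may then be as large as the sampling error $\sqrt{q/n}$. The last bound in (b) prevents that error from concentrating on rare values of the instruments.

Define
$$\varepsilon_n=\begin{cases}q^2/n&\text{in the smooth case},\\(q^2+q^{1/2}d^2)/n&\text{in the jump case}.\end{cases}$$

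**Assumption 3.4** *$L^{C_0}\varepsilon_n\to0$, where $C_0$ is a sufficiently large universal constant.*

This is the precise form of (1.3). Ill-posedness is allowed to the extent that $L$ may grow.

**Theorem 3.1** (Consistency)**.** *Let Assumptions 2.1 and 3.1–3.4 hold. Suppose that, for all $\theta\in\Theta_n$, we have $\|\theta-\theta_n\|\le n$, $\|\rho(U,D^\intercal\theta)\|\le L$ almost surely, and*
$$\|M(\theta)-M(\theta_n)\|\ge L^{-1}\min\{\|\theta-\theta_n\|,d^{-1/2}\}.$$
*Then $\|\widehat\theta-\theta_n\|=o_P(\kappa_n)$. In particular, $P(\widehat\theta\in\mathcal N_n)\to1$.*

All theorems are proved in Appendix B. Only the last conclusion of Theorem 3.1 is used below, so any other proof of it may be substituted.

### 3.2 Limit distributions of the estimator

As in [11], let $\mathscr L$ be an $r\times p$ matrix and $\mathscr F$ a vector of $s$ functionals with derivative $\mathscr F'(g)$, where $r$ and $s$ are fixed. Write $G^+=(G^\intercal G)^{-1}G^\intercal$ and
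$$\Lambda(\theta)=\begin{pmatrix}\mathscr L\mathbf a\\\mathscr F(\mathbf b^\intercal\Phi_k)\end{pmatrix},\quad\Lambda_0=\begin{pmatrix}\mathscr L\alpha\\\mathscr F(g)\end{pmatrix},\quad\Gamma=\begin{pmatrix}\mathscr L&0\\0&\mathscr F'(g)\Phi_k^\intercal\end{pmatrix}.$$
Let $\Sigma_n$ be the symmetric square root of $\Gamma G^+\Xi G^{+\intercal}\Gamma^\intercal$.

**Assumption 3.5** *(a) $\Gamma$ has full row rank, and $\Sigma_n^2\ge c\,\Gamma G^+G^{+\intercal}\Gamma^\intercal$ for a constant $c>0$. (b) For $\theta\in\mathcal N_n$,*
$$\|\Sigma_n^{-1}\{\Lambda(\theta)-\Lambda(\theta_n)-\Gamma(\theta-\theta_n)\}\|\le L(\|\theta-\theta_n\|^2+q/n).$$
*(c) $\sqrt n\,\Sigma_n^{-1}\{\Lambda(\theta_n)-\Gamma G^+\mu_n-\Lambda_0\}\to0$.*

The inequality in (a) holds if the eigenvalues of $\Xi$ are bounded away from zero. Part (b) is automatic for linear functionals, such as the value of $g$ at a point. Part (c) is an undersmoothing condition, imposed only on the functionals of interest.

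**Theorem 3.2** (Normality)**.** *Let Assumptions 2.1 and 3.1–3.4 hold, and let $P(\widehat\theta\in\mathcal N_n)\to1$.*

*(i) For every sequence of nonrandom nonzero vectors $a\in\mathbb R^d$,*
$$a^\intercal(\widehat\theta-\theta_n)=-a^\intercal G^+M_n(\theta_n)+o_P\big(n^{-1/2}\|a^\intercal G^+\|\big).$$

*(ii) If Assumption 3.5 also holds, then*
$$\sqrt n\,\Sigma_n^{-1}\begin{pmatrix}\mathscr L\widehat\alpha-\mathscr L\alpha\\\mathscr F(\widehat g)-\mathscr F(g)\end{pmatrix}\xrightarrow{d}N(0,I_{r+s}).$$

Part (ii) extends the conclusion of Theorem 3.2 of [11], for the same estimator, to discontinuous moments. Ignoring logarithms, it permits $d\asymp q$ up to $n^{2/5}$. It also permits $q$ up to $n^{1/2}$ together with $d$ up to $n^{3/8}$.

In the smooth case with $q\asymp d$, we recover the rate $d^2/n\to0$ of [11] up to logarithms, with one Lipschitz derivative in place of three derivatives. Our almost sure bounds are stronger than the moment bounds of [11]. We also restrict $q$ explicitly, whereas [11] uses a differently normalized identification condition.

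A nonrandom weight matrix $\Omega$ is handled by imposing the assumptions on $\Omega^{1/2}W$. The choice $\Omega=\Xi^{-1}$ gives the optimal covariance $\Gamma(G^\intercal\Xi^{-1}G)^{-1}\Gamma^\intercal$.

### 3.3 Sharpness of the growth condition

**Theorem 3.3** (Sharpness)**.** *Let $2\le d<q$. In each of the following situations there are models with $p=1$, $\Theta_n=\mathbb R^d$ and $\Lambda(\theta)=\mathbf a$ that satisfy all hypotheses of Theorem 3.2(ii) except Assumption 3.4, with $L=\log n$ for large $n$. The conclusions hold for every estimator satisfying Assumption 2.1.*

*(i) If $q^2/n\to0$ and $q^{1/2}d^2/n\to\infty$, there is such a model in the jump case with $\Sigma_n^2=1/2$ and $\sqrt n(\widehat\alpha-\alpha)\to_P-\infty$.*

*(ii) If $q/\sqrt n\to c>0$ and $d=o(q)$, there is such a model in the smooth case with $\Sigma_n^2=1$ and $\sqrt n(\widehat\alpha-\alpha)\xrightarrow{d}N(c,1)$.*

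Part (ii) is the classical many-instrument bias (Bekker [1]) and is included for completeness. Part (i) shows that a jump can destroy root-$n$ consistency at dimensions where smooth GMM is still normal.

The model in (i) is over-identified and has $\|\mu_n\|=\sqrt{q/n}$, although its approximation bias for $\alpha$ is exactly zero. We do not claim that the term $q^{1/2}d^2$ is necessary under exact identification or when $\mu_n=0$. Nor is Theorem 3.3 a lower bound for estimators other than GMM.

## 4 Statistical inference

To estimate $\Sigma_n$, take $h=n^{-1/6}$ and $\mathcal K(t)=(1-|t|)_+$, and define
$$\widehat G=\frac1n\sum_{i=1}^n\Big\{W_i\,\partial_x\rho(U_i,D_i^\intercal\widehat\theta)\,D_i^\intercal+\frac1h\mathcal K\Big(\frac{Y_i-R_i^\intercal\widehat\theta}h\Big)\omega_iR_i^\intercal\Big\},$$
$$\widehat\Xi=\frac1n\sum_{i=1}^nm_i(\widehat\theta)m_i(\widehat\theta)^\intercal,\qquad\widehat\Sigma_n^2=\Gamma\widehat G^+\widehat\Xi\widehat G^{+\intercal}\Gamma^\intercal.$$

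**Theorem 4.1** (Wald test)**.** *Let the conditions of Theorem 3.2(ii) hold with $\mathscr F$ linear, so that $\Gamma$ is known. Then*
$$n\{\Lambda(\widehat\theta)-\Lambda_0\}^\intercal\widehat\Sigma_n^{-2}\{\Lambda(\widehat\theta)-\Lambda_0\}\xrightarrow{d}\chi^2(r+s).$$

Feasible inference on linear functionals thus needs no further restriction on $d$ and $q$.

## 5 Conclusion

Under the conditions of Section 3, sieve GMM with quantile-type moments keeps its usual normal limit when $q^2+q^{1/2}d^2$ is small relative to $n$, up to logarithms. Both terms are needed within this class. We have not determined the optimal logarithmic factors, or the threshold for over-identified models without sieve error.

## A Lemmas

**Conventions.** Lemmas A.2–A.7 are stated under Assumptions 3.1–3.4 and for large $n$.

We write $x\lesssim y$ if $x\le CL^Cy$ for a universal constant $C$. In particular, powers of $\log n$ are $\lesssim1$. We write $x\ll y$ if $x\lesssim\varepsilon_n^cy$ for a universal $c>0$. Only finitely many such relations are used, and $C_0$ is chosen so that each relation $x\ll y$ implies $x/y\to0$. Since $\varepsilon_n\ge1/n$, fixed negative powers of $n$ are $\ll1$.

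"With high probability" (w.h.p.) means outside an event of probability $O(n^{-20})$. Probability spaces are completed, so that the infima and suprema below are measurable.

We use three published inequalities, in which $C$ is universal.

**(F1)** (Talagrand's inequality, in the form of Klein and Rio [17].) Let $A_i$ be independent random vectors with $\|A_i\|\le K$, and let $x\ge1$. With probability at least $1-e^{-x}$,
$$\Big\|\sum(A_i-\mathbb EA_i)\Big\|\le C\Big\{\Big(\sum\mathbb E\|A_i\|^2\Big)^{1/2}+\Big(x\Big\|\sum\mathbb EA_iA_i^\intercal\Big\|\Big)^{1/2}+xK\Big\}.$$
For scalars this is Bernstein's inequality.

**(F2)** (Tropp [21].) Let $A_i$ be independent matrices with both dimensions at most $n$ and $\|A_i\|\le K$. Put $v=\|\sum\mathbb EA_iA_i^\intercal\|+\|\sum\mathbb EA_i^\intercal A_i\|$, and let $x\ge\log n$. With probability at least $1-e^{-x}$,
$$\Big\|\sum(A_i-\mathbb EA_i)\Big\|\le C(\sqrt{xv}+xK).$$
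For positive semidefinite $A_i$ this gives $\|\sum A_i\|\le C(\|\sum\mathbb EA_i\|+xK)$.

**(F3)** (Dual Sudakov inequality; Ledoux and Talagrand [18, Section 3.3].) For a seminorm $|\cdot|_*$ on $\mathbb R^d$, the Euclidean ball of radius $\Delta$ has a $z$-net in $|\cdot|_*$ of log-cardinality at most $C(\Delta\,\mathbb E|\mathsf g|_*/z)^2$, where $\mathsf g\sim N(0,I_d)$.

The first lemma does not involve the model. Its pairs $(Y_i,Y_i')$ need not be exchangeable, so that all coordinates may drift in the same direction.

**Lemma A.1.** *Let $(Y_i,Y_i')$, $i\le n$, be independent pairs of real random variables, with $Y_i'$ distributed as $Y_i$. For each $i$, let $\mathcal P_{i0},\dots,\mathcal P_{iK}=\{\mathbb R\}$ be successively coarser countable Borel partitions. Suppose that*
$$P(Y_i\in I,\ Y_i'\notin I)\le a_jP(Y_i\in I)\quad\text{for all }I\in\mathcal P_{ij},$$
*and put $a_{-1}=1$. Let $Y^{ij}$ be obtained from $Y=(Y_1,\dots,Y_n)$ by redrawing $Y_i$ from its conditional distribution given its cell in $\mathcal P_{ij}$. Then, for bounded measurable $\Psi$,*
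$$\mathbb E\{\Psi(Y)-\Psi(Y')\}^2\le4(K+1)\sum_{j=0}^Ka_{j-1}\sum_{i=1}^n\mathbb E\{\Psi(Y^{ij})-\Psi(Y)\}_+^2.$$

*Proof.* Consider one coordinate first and omit $i$. Norms of functions are taken in $L^2$ of the law of $Y$. Equality of the marginals gives
$$B(\phi,\psi):=\mathbb E[\phi(Y)\{\psi(Y)-\psi(Y')\}]=\mathbb E[\{\phi(Y')-\phi(Y)\}\psi(Y')],$$
and $B$ vanishes if either argument is constant.

Let $\mathcal P_{-1}$ be the partition into points, and let $\mathbb E_j$ be conditional expectation given the cell of $\mathcal P_j$. Put $\phi_j=\mathbb E_{j-1}\phi-\mathbb E_j\phi$. Then $\phi-\mathbb E\phi=\sum_{j=0}^K\phi_j$, and $\phi_j$ is constant on the cells of $\mathcal P_{j-1}$.

Let $A_j$ be the event that $Y$ and $Y'$ lie in different cells of $\mathcal P_{j-1}$. These events decrease in $j$. Since the marginals agree, the probability of entering a cell equals that of leaving it. Hence
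$$\mathbb E[\phi_j(Y)^21_{A_j}]\le a_{j-1}\|\phi_j\|^2,\qquad\mathbb E[\phi_j(Y')^21_{A_j}]\le a_{j-1}\|\phi_j\|^2.$$
If $j\le l$, then $\psi_l(Y)-\psi_l(Y')$ vanishes outside $A_l\subset A_j$. The first expression for $B$ and the Cauchy–Schwarz inequality give
$$|B(\phi_j,\psi_l)|\le2\sqrt{a_{j-1}a_{l-1}}\,\|\phi_j\|\|\psi_l\|.$$
If $j>l$, the second expression gives the same bound. Thus $|B(\phi,\psi)|\le2N(\phi)N(\psi)$, where $N(\phi)=\sum_j\sqrt{a_{j-1}}\|\phi_j\|$. Moreover, with $Y^j$ the redrawn variable,
$$N(\phi)^2\le(K+1)\sum_ja_{j-1}\|\phi-\mathbb E_j\phi\|^2=(K+1)\sum_ja_{j-1}\mathbb E\{\phi(Y^j)-\phi(Y)\}_+^2.$$

Now return to $n$ coordinates, and let $B_i$ and $N_i$ refer to coordinate $i$. Define
$$\phi^i(y)=\Psi(Y_1,\dots,Y_{i-1},y,Y_{i+1},\dots,Y_n),\qquad\psi^i(y)=\Psi(Y_1',\dots,Y_{i-1}',y,Y_{i+1},\dots,Y_n).$$
These random functions have the same law and are jointly independent of $(Y_i,Y_i')$. Telescoping gives
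$$\mathbb E\{\Psi(Y)-\Psi(Y')\}^2=2\mathbb E[\Psi(Y)\{\Psi(Y)-\Psi(Y')\}]=2\sum_i\mathbb EB_i(\phi^i,\psi^i)\le4\sum_i\mathbb EN_i(\phi^i)^2.$$
The bound on $N^2$ finishes the proof. □

**Notation for the model.** Let $I_i(\theta)=1(Y_i\le R_i^\intercal\theta)$. Let $\mathcal U$ be the $\sigma$-field generated by all $U_i$, and $\mathcal G$ the one generated by all $(U_i,I_i(\theta_n))$. Let $F_i$ and $F_i^*$ be the conditional distribution functions of $Y_i$ given $\mathcal U$ and $\mathcal G$. The $Y_i$ are conditionally independent given either $\sigma$-field.

Write $f_i=F_i'$. Integrating $f_i(y+t)\ge f_i(y)e^{-L|t|}$ over a half-line gives
$$f_i(y)\le L\min\{F_i(y),1-F_i(y)\}.$$
Consequently both $F_i$ and $F_i^*$ have densities bounded by $L$, and $f_i$ is $L^2$-Lipschitz.

Define
$$S(\theta)=\mathbb E[M_n(\theta)\mid\mathcal U]-G\theta,\qquad T(\theta)=\mathbb E[M_n(\theta)\mid\mathcal G]-G\theta,$$
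$$\nu(\theta)=\frac1n\sum_i\omega_i\{I_i(\theta)-F_i^*(R_i^\intercal\theta)\}.$$
Then $M_n(\theta)=G\theta+T(\theta)+\nu(\theta)$ and $\nu(\theta_n)=0$. In the smooth case $T=S$ and $\nu=0$. Put
$$\widetilde\theta=\theta_n-G^+M_n(\theta_n),\qquad\xi=(I_q-GG^+)M_n(\theta_n).$$
Both are $\mathcal G$-measurable, and $G^\intercal\xi=0$. Finally, let $|u|_*=2\max_i\|D_i^\intercal u\|$, so that $|R_i^\intercal u|\le|u|_*\le2\sqrt{Ld}\,\|u\|$.

In the jump case set
$$\delta=(qd)^{1/3}n^{-2/3}+n^{-1/2}.$$
From $\varepsilon_n\le1$ we get $q\le n^{1/2}$, $d\le n^{2/5}$ and $(qd)^4=q^3\cdot qd^4\le n^{7/2}$. Hence
$$qd\le n^{7/8},\qquad\delta\le2n^{-3/8},\qquad\sqrt{nd}\le n^{17/24}.\tag{A.1}$$
Direct substitution gives $d\delta\le\varepsilon_n^{2/3}+\varepsilon_n^{1/2}$ and $(q+\sqrt q\,d)/(n\delta)\le\varepsilon_n^{1/2}+\varepsilon_n^{1/3}$. Therefore
$$(\sqrt q+d)\delta\ll1,\qquad n^{17/24}\delta^2\ll1,\qquad q+\sqrt q\,d\ll n\delta.\tag{A.2}$$
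We also have $q^{1/2}d^{1/4}n^{-3/4}\le\delta\le2\sqrt{q/n}$.

**Lemma A.2.** *W.h.p.,*
$$\Big\|\sum W_iW_i^\intercal\Big\|+\Big\|\sum D_iD_i^\intercal\Big\|\lesssim n,\qquad\|\partial S(\theta_n)/\partial\theta^\intercal\|\lesssim\sqrt{q/n},\tag{A.3}$$
$$\|\widetilde\theta-\theta_n\|+|\widetilde\theta-\theta_n|_*\lesssim\sqrt{d/n},\qquad\|\xi\|+\max_i\|W_i^\intercal\xi\|\lesssim\sqrt{q/n}.\tag{A.4}$$

*Proof.* The first bound in (A.3) follows from (F2). The Jacobian in the second is a centred average of matrices $W_iA_iD_i^\intercal$ with $\|A_i\|\lesssim1$. So (F2) applies with $v\lesssim nq$ and $K\lesssim q$. The same representation gives $\|G\|\lesssim1$.

Next, $\|\Xi\|\lesssim1$ and $\|m_i(\theta_n)\|\lesssim\sqrt q$. For a nonrandom matrix $A$, (F1) therefore gives
$$\|A\{M_n(\theta_n)-\mu_n\}\|\lesssim\|A\|_F/\sqrt n.$$
This remains true if $A$ depends on a single $U_i$: condition on observation $i$, whose own contribution is $\lesssim\|A\|\sqrt q/n$. Apply the bound to $G^+$, $D_i^\intercal G^+$, $I_q$ and $W_i^\intercal(I_q-GG^+)$, with a union bound over $i$.

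The contributions of $\mu_n$ obey (A.4) by Assumption 3.3, which implies $\|G^+\mu_n\|+\|GG^+\mu_n\|\lesssim n^{-1/2}$. □

The event (A.3) is $\mathcal U$-measurable and the event (A.4) is $\mathcal G$-measurable. When we condition on a $\sigma$-field below, we work on whichever of these events it contains. Since $\sqrt{q/n}\ll\kappa_n$, (A.4) also gives $\widetilde\theta\in\mathcal N_n$.

**Lemma A.3.** *Consider the jump case.*

*(i) For given $\mathcal U$-measurable $y_i\ge0$, w.h.p.*
$$\sup_{\|\theta-\theta_n\|\le n}\sum_i1(|Y_i-R_i^\intercal\theta|\le y_i)\lesssim d+\sum_iy_i.$$

*(ii) Condition on $\mathcal H\in\{\mathcal U,\mathcal G\}$. Consider a finite family of arrays $(\phi_1,\dots,\phi_n)$ with log-cardinality $\lesssim d$. In each array let the $\phi_i$ be independent, with $|\phi_i|\le K$ and $\mathbb E[\phi_i^2\mid\mathcal H]\le\sigma_i^2$, where the bounds may depend on the array. Put*
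$$H=\frac1n\sum_i\omega_i(\phi_i-\mathbb E[\phi_i\mid\mathcal H]),\qquad\bar\sigma^2=\frac1n\sum_i\sigma_i^2,\qquad\sigma_*=\max_i\sigma_i.$$
*W.h.p., for all arrays and all $w\in\mathbb R^q$,*
$$\|H\|\lesssim\sqrt{q/n}\,\bar\sigma+\sqrt{d/n}\,\sigma_*+\sqrt q\,dK/n,\tag{A.5}$$
$$|w^\intercal H|\lesssim\max_i|\omega_i^\intercal w|\,\{\sqrt{q/n}\,\bar\sigma+qK/n\}.\tag{A.6}$$
*For a single $\mathcal H$-measurable $w$, (A.6) holds with $d$ in place of $q$.*

*Proof.* (i) Take an $n^{-5}$-net of the ball, with log-cardinality $\lesssim d$. Rounding $\theta$ to the net moves each $R_i^\intercal\theta$ by at most $n^{-4}$. At each net point apply Bernstein's inequality with $y_i+n^{-4}$ in place of $y_i$.

(ii) The bound (A.5) follows from (F1) with $x\lesssim d$, using (A.3) for the middle term. The claim for a single $w$ is Bernstein's inequality. For all $w$, note that $H$ lies in the span of the $\omega_i$, on which $\max_i|\omega_i^\intercal w|$ is a norm. Its unit ball has a $1/2$-net of at most $5^q$ points, and the supremum of $|w^\intercal H|$ is at most twice the maximum over this net. □

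We apply part (ii) to arrays indexed by one or two parameter values and built from $I_i(\theta)$ or $F_i^*(R_i^\intercal\theta)$. Rounding to the above net changes the Lipschitz terms by $\lesssim n^{-4}$. By part (i), it changes $\lesssim d$ of the indicators, which the last terms of (A.5) and (A.6) already cover. In these applications the bounds therefore hold for all parameter values, with an additional term $n^{-3}$.

**Lemma A.4.** *W.h.p., for $A\in\{S,T\}$ and all $\|u\|,\|u'\|\le\Delta\le2$,*
$$\|A(\widetilde\theta)-A(\theta_n)\|\lesssim q/n,\tag{A.7}$$
$$\|A(\widetilde\theta+u)-A(\widetilde\theta+u')\|\lesssim\Big(\frac{\sqrt q+d}{\sqrt n}+\sqrt d\,\Delta\Big)\|u-u'\|+n^{-3},\tag{A.8}$$
$$|\xi^\intercal\{A(\widetilde\theta+u)-A(\widetilde\theta+u')\}|\lesssim\Big(\frac qn+\sqrt{\frac qn}\,\Delta\Big)\|u-u'\|+n^{-3}.\tag{A.9}$$
*In the jump case we also have $\|\nu(\widetilde\theta)\|\lesssim\delta$ and*
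$$\|\nu(\widetilde\theta+u)-\nu(\widetilde\theta)\|\lesssim\{(q+d^{3/2})\|u\|/n\}^{1/2}+\sqrt q\,d/n,\tag{A.10}$$
$$|\xi^\intercal\{\nu(\widetilde\theta+u)-\nu(\widetilde\theta)\}|\lesssim\sqrt{q/n}\,\{(d\|u\|/n)^{1/2}+d/n\}.\tag{A.11}$$

*Proof.* Let $z=\theta-\theta'$. Taylor's theorem and (A.3) give
$$|w^\intercal\{S(\theta)-S(\theta')\}|\lesssim\sqrt{\frac qn}\|w\|\|z\|+\frac1n\sum_i\|W_i^\intercal w\|\big\{\|D_i^\intercal(\theta-\theta_n)\|+\|D_i^\intercal(\theta'-\theta_n)\|\big\}\|D_i^\intercal z\|.$$
For (A.7) and (A.8), bound the factor in braces by its maximum. By (A.4) this is $\lesssim\sqrt{d/n}$ and $\lesssim\sqrt{d/n}+\sqrt d\,\Delta$, respectively. For (A.9), take $w=\xi$ and bound $\|W_i^\intercal\xi\|$ by its maximum. In each case, the Cauchy–Schwarz inequality and (A.3) handle the other two factors. This proves the claims for $S$.

For $T-S$, apply Lemma A.3 given $\mathcal U$ to $\phi_i=F_i^*(R_i^\intercal\theta)-F_i^*(R_i^\intercal\theta')$. Here $\bar\sigma\lesssim\|z\|$ and $\sigma_*+K\lesssim|z|_*$. Since $qd\le n$, we obtain, up to the term $n^{-3}$,
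$$\|H\|\lesssim\sqrt{q/n}\,\|z\|+\sqrt{d/n}\,|z|_*,\qquad|\xi^\intercal H|\lesssim(q/n)\|z\|.$$
Together with (A.4), these prove the claims for $T$.

For (A.10) and (A.11), condition on $\mathcal G$ and take $\phi_i=I_i(\widetilde\theta+u)-I_i(\widetilde\theta)$ and the single vector $w=\xi$. Then $K=1$ and $\sigma_i^2=L|R_i^\intercal u|$, so $\bar\sigma^2\lesssim\|u\|$ and $\sigma_*^2\lesssim\sqrt d\,\|u\|$.

Finally, $\phi_i=I_i(\widetilde\theta)-I_i(\theta_n)$ has $\sigma_*^2\lesssim\sqrt{d/n}$. Thus $\|\nu(\widetilde\theta)\|\lesssim q^{1/2}d^{1/4}n^{-3/4}+\sqrt q\,d/n\lesssim\delta$. □

**Lemma A.5.** *In the jump case, let the unit vector $e\in\mathbb R^q$ and the numbers $y\ge0$ and $\Delta$ be nonrandom, with $\delta\le\Delta\lesssim\delta$. W.h.p.,*
$$\sup_{\|u\|\le\Delta}\Big\|\sum_i\omega_i\omega_i^\intercal1(|Y_i-R_i^\intercal(\widetilde\theta+u)|\le y)\Big\|\lesssim ny+n^{17/24},\tag{A.12}$$
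$$\sup_{\|u\|\le\Delta}|e^\intercal\nu(\widetilde\theta+u)|\ll n^{-1/2}.\tag{A.13}$$

*Proof.* Condition on $\mathcal G$. Since $\mathbb E|\mathsf g|_*\lesssim\sqrt d$, (F3) provides a $z$-net of $\{\|u\|\le\Delta\}$ in $|\cdot|_*$ with log-cardinality $\lesssim d\Delta^2/z^2$. For $z<\Delta$, the volume bound $d\log(6\sqrt{Ld}\,\Delta/z)$ is also available. So the log-cardinality can be taken $\lesssim d\Delta/z$ for every $z>0$.

For (A.12), apply (F2) at each point of a $z$-net, with $y+z$ in place of $y$. The resulting bound is $n(y+z)+q(1+d\Delta^2/z^2)$. Take $z=n^{-7/24}$ and use (A.1).

For (A.13), put $w_i=e^\intercal\omega_i$, so that $\sum w_i^2\lesssim n$ and $|w_i|\lesssim\sqrt q$. Bernstein's inequality and $\nu(\theta_n)=0$ give
$$|e^\intercal\nu(\widetilde\theta)|\lesssim n^{-1/2}(d/n)^{1/4}+\sqrt q/n\ll n^{-1/2}.$$

To treat the increments, divide the sample into the groups $\mathcal I_1=\{i:|w_i|\le1\}$ and $\mathcal I_a=\{i:a/2<|w_i|\le a\}$ for $a=2,4,\dots$. There are $\lesssim1$ nonempty groups, and each has $a\lesssim\sqrt q$ and $|\mathcal I_a|\lesssim n/a^2$. Fix one and put
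$$H_a(u)=\sum_{i\in\mathcal I_a}w_i\{I_i(\widetilde\theta+u)-F_i^*(R_i^\intercal(\widetilde\theta+u))\}.$$

Let $z_j=2^{1-j}\sqrt{Ld}\,\Delta$, and let $\mathcal T_j$ be a $z_j$-net as above, with $\mathcal T_0=\{0\}$. Let $u_j$ be the point of $\mathcal T_j$ nearest to $u$. Let $j_a\lesssim1$ be the first $j\ge0$ with $z_j\le a\sqrt{d\Delta/n}$.

For $1\le j\le j_a$ we have $|u_j-u_{j-1}|_*\le3z_j$ and $z_j>\frac a2\sqrt{d\Delta/n}$. Bernstein's inequality and a union bound over such pairs give
$$|H_a(u_j)-H_a(u_{j-1})|\lesssim(nz_j\cdot d\Delta/z_j)^{1/2}+a\,d\Delta/z_j\lesssim\sqrt{nd\Delta}.$$
At $j=j_a$, Bernstein's inequality for counts gives
$$\begin{aligned}|H_a(u)-H_a(u_j)|&\le a\sum_{i\in\mathcal I_a}\{1(|Y_i-R_i^\intercal(\widetilde\theta+u_j)|\le z_j)+Lz_j\}\\&\lesssim a(|\mathcal I_a|z_j+\log|\mathcal T_j|+1)\lesssim\sqrt{nd\Delta}+\sqrt q.\end{aligned}$$
Sum over $j$ and $a$, and divide by $n$. The increments of $e^\intercal\nu$ are $\lesssim\sqrt{d\Delta/n}+\sqrt q/n$, which is $\ll n^{-1/2}$ because $d\delta\ll1$. □

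Now put
$$E_0=T(\widetilde\theta)-T(\theta_n)+\nu(\widetilde\theta),\qquad E(u)=(T+\nu)(\widetilde\theta+u)-(T+\nu)(\widetilde\theta).$$
The definitions and $G^\intercal\xi=0$ yield the identities
$$M_n(\widetilde\theta+u)=\xi+E_0+Gu+E(u),\tag{A.14}$$
$$Q_n(\widetilde\theta+u)-Q_n(\widetilde\theta)=\|E_0+Gu+E(u)\|^2-\|E_0\|^2+2\xi^\intercal E(u).\tag{A.15}$$

**Lemma A.6.** *In the jump case, w.h.p. every $\theta\in\mathcal N_n$ with $Q_n(\theta)\le Q_n(\widetilde\theta)+1/n$ satisfies*
$$\|\theta-\widetilde\theta\|+\|M_n(\theta)-\xi\|\lesssim\delta.$$

*Proof.* Let $u=\theta-\widetilde\theta$ and $t=\max(\|u\|,\delta)$. We have $\|u\|\le2\kappa_n$ and $\sqrt d\,\kappa_n\ll1$. Lemma A.4, (A.2) and $\sqrt{qd}/n\le\delta^{3/2}$ give
$$\|E_0\|\lesssim\delta,\qquad\|E(u)\|\ll t,\qquad|\xi^\intercal E(u)|\lesssim\delta^{3/2}t^{1/2}+\varepsilon_n^{1/2}t^2.$$
If $\|u\|>\delta$, then (A.15) implies, for a universal $c>0$,
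$$t^2\le L^2\|Gu\|^2\lesssim\delta^2+\delta^{3/2}t^{1/2}+\varepsilon_n^ct^2.$$
The last term can be absorbed on the left, so $t\lesssim\delta$ in all cases. The bound on $M_n(\theta)-\xi$ follows from (A.14). □

**Lemma A.7** (First order condition)**.** *In the jump case, suppose also that Assumption 2.1 holds and $P(\widehat\theta\in\mathcal N_n)\to1$. For any nonrandom unit vectors $e$ in the column space of $G$,*
$$e^\intercal M_n(\widehat\theta)=o_P(n^{-1/2}).$$

*Proof.* Write $e=Gv$, so that $\|v\|\le L$. Fix $\epsilon\in(0,1)$ and $\lambda=\pm\epsilon/\sqrt n$. Put
$$c_i=R_i^\intercal v,\qquad\tau_i=(1+|c_i|)/\sqrt n,\qquad\pi_i=L\tau_i.$$
There is a nonrandom $\bar\tau\lesssim\sqrt{d/n}$ with $\tau_i\le\bar\tau$, so $\pi_i<1$. On (A.3), $\sum\tau_i^2\lesssim1$ and $\sum\tau_i\lesssim\sqrt n$.

*Step 1: a shift that preserves the distribution.* Independently over $i$, set $Y_i'=Y_i+\lambda c_i$ with probability $1-\pi_i$. Otherwise draw $Y_i'$ from the density
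$$\pi_i^{-1}\{f_i(y)-(1-\pi_i)f_i(y-\lambda c_i)\}.$$
This is nonnegative because $f_i(y-\lambda c_i)\le e^{\pi_i}f_i(y)$ and $(1-\pi_i)e^{\pi_i}\le1$. Given $\mathcal U$, the pairs $(Y_i,Y_i')$ are independent and $Y_i'$ has density $f_i$.

*Step 2: the minimum hardly changes.* For an outcome vector $y$, let $\Psi(y)$ be the infimum over $\mathcal N_n$ of the criterion computed from $(y_i,U_i)_{i\le n}$. The moments have norm $\lesssim\sqrt q$ on $\mathcal N_n$, so $0\le\Psi\le n$.

We apply Lemma A.1 given $\mathcal U$, with $K=\lceil\log_2n\rceil$. If $2^j\tau_i\le1$, let $\mathcal P_{ij}$ consist of the intervals $(l2^j\tau_i,(l+1)2^j\tau_i]$, $l\in\mathbb Z$. Otherwise let $\mathcal P_{ij}=\{\mathbb R\}$.

On an interval $I$ of length $|I|\le1$, Assumption 3.2(b) gives $f_i\le4L\,P(Y_i\in I\mid\mathcal U)/|I|$. To leave $I$, the observation must be redrawn or lie within $\tau_i$ of the endpoint towards which it moves. We may therefore take $a_j=5L2^{-j}$.

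Choose $\theta^*\in\mathcal N_n$ with $Q_n(\theta^*)\le\Psi(Y)+n^{-3}$, and put $z=M_n(\theta^*)-\xi$. By Lemma A.6, w.h.p. $\|\theta^*-\widetilde\theta\|+\|z\|\lesssim\delta$.

Changing $Y_i$ changes $M_n(\theta^*)$ by $0$ or $\pm\omega_i/n$. It therefore raises $Q_n(\theta^*)$ by at most $b_i/n$, where
$$b_i=2|\omega_i^\intercal M_n(\theta^*)|+\|\omega_i\|^2/n\lesssim\sqrt{q/n}+|\omega_i^\intercal z|.$$
If $2^j\tau_i\le1$, redrawing within a cell affects $M_n(\theta^*)$ only when $|Y_i-R_i^\intercal\theta^*|\le2^j\tau_i$. If not, then $2^{-j}<\tau_i$. Evaluating the new criterion at $\theta^*$ thus gives
$$2^{-j}\{\Psi(Y^{ij})-\Psi(Y)\}_+^2\le2n^{-2}b_i^2\chi_{ij}+2n^{-6},$$
where $\chi_{ij}=2^{-j}1(|Y_i-R_i^\intercal\theta^*|\le2^j\tau_i)+\tau_i$.

By Lemma A.3(i), and by (A.12) with $y=2^j\bar\tau$, w.h.p. for all $j\le K$,
$$\sum_i\chi_{ij}\lesssim d+\sqrt n\lesssim\sqrt n,\qquad\Big\|\sum_i\chi_{ij}\omega_i\omega_i^\intercal\Big\|\lesssim\sqrt{nd}+n^{17/24}\lesssim n^{17/24}.$$
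Hence $\sum_ib_i^2\chi_{ij}\lesssim q/\sqrt n+n^{17/24}\delta^2\ll1$. The exceptional event contributes negligibly to the expectations because $\Psi\le n$. Lemma A.1 now gives
$$\mathbb E\{\Psi(Y)-\Psi(Y')\}^2\ll n^{-2}.\tag{A.16}$$

*Step 3: the shifted criterion at the shifted estimator.* By Lemma A.6, with probability tending to one,
$$\|\widehat\theta-\widetilde\theta\|+\|M_n(\widehat\theta)-\xi\|\lesssim\delta\quad\text{and}\quad\theta'=\widehat\theta+\lambda v\in\mathcal N_n.$$
Let $t_i=R_i^\intercal\widehat\theta$. The difference $1(Y_i'\le t_i+\lambda c_i)-1(Y_i\le t_i)$ vanishes unless observation $i$ was redrawn. Given the original data, these differences are independent, with second moments at most $\pi_i$ and means
$$F_i(t_i+\lambda c_i)-F_i(t_i)-\pi_i\{I_i(\widehat\theta)-F_i(t_i)\}.$$
Let $M_n'$ be the sample moment computed from $Y'$. Then
$$M_n'(\theta')=M_n(\widehat\theta)+\lambda e+\eta_1-\eta_2+\eta_3,$$
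where $\eta_3$ has mean zero given the data, and
$$\eta_1=S(\theta')-S(\widehat\theta),\qquad\eta_2=\frac1n\sum_i\pi_i\omega_i\{I_i(\widehat\theta)-F_i(t_i)\}.$$

For $\eta_1$, use (A.8) and (A.9). For $\eta_2$, use Lemma A.3 given $\mathcal U$ with $\phi_i=\pi_iI_i(\theta)$, for which $\bar\sigma\lesssim n^{-1/2}$ and $\sigma_*+K\lesssim\sqrt{d/n}$. For $l=1,2$ this gives
$$\|\eta_l\|\lesssim(\sqrt q+d)/n+\sqrt{d/n}\,\delta,\qquad|\xi^\intercal\eta_l|\lesssim qn^{-3/2}+\sqrt q\,\delta/n.$$
By (A.1) and (A.2), $\delta\|\eta_l\|+|\xi^\intercal\eta_l|\ll1/n$. Hence $\|\eta_l\|\ll n^{-1/2}$ and $|M_n(\widehat\theta)^\intercal\eta_l|\ll1/n$. For the last term,
$$\mathbb E[\|\eta_3\|^2\mid\text{data}]\le n^{-2}\sum_i\pi_i\|\omega_i\|^2\lesssim qn^{-3/2}\ll n^{-1},$$
$$\mathbb E[\{M_n(\widehat\theta)^\intercal\eta_3\}^2\mid\text{data}]\le n^{-2}\sum_i\pi_i\{\omega_i^\intercal M_n(\widehat\theta)\}^2\lesssim n^{-2}(q/\sqrt n+\sqrt{nd}\,\delta^2)\ll n^{-2}.$$
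Expanding the square, we obtain
$$\|M_n'(\theta')\|^2=Q_n(\widehat\theta)+2\lambda e^\intercal M_n(\widehat\theta)+\lambda^2+o_P(n^{-1}).$$

On the other hand, Assumption 2.1 and (A.16) give
$$Q_n(\widehat\theta)\le\Psi(Y)+o_P(n^{-1})=\Psi(Y')+o_P(n^{-1})\le\|M_n'(\theta')\|^2+o_P(n^{-1}).$$
Using both signs of $\lambda$, we conclude that $\sqrt n\,|e^\intercal M_n(\widehat\theta)|\le\epsilon/2+o_P(1)$. Since $\epsilon$ is arbitrary, the lemma follows. □

## B Proofs of the main results

*Proof of Theorem 3.1.* Apply (F1) on an $n^{-5}$-net of $\Theta_n$ and use Lipschitz continuity. This gives $\|\mathbb E[M_n(\theta)\mid\mathcal U]-M(\theta)\|\lesssim\sqrt{q/n}$ uniformly, since $d\le\sqrt n$. In the jump case, (A.5) with $\phi_i=I_i(\theta)$ gives the same bound for $M_n(\theta)-\mathbb E[M_n(\theta)\mid\mathcal U]$.

By Assumption 2.1, $\|M_n(\widehat\theta)\|\le\|M_n(\theta_n)\|+o_P(n^{-1/2})$. With probability tending to one, therefore,
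$$\min\{\|\widehat\theta-\theta_n\|,d^{-1/2}\}\le L\|M(\widehat\theta)-\mu_n\|\lesssim\sqrt{q/n}.$$
The claim follows because $\sqrt{q/n}\ll d^{-1/2}$ and $\sqrt{q/n}\ll\kappa_n$. □

*Proof of Theorem 3.2.* (i) Let $u=\widehat\theta-\widetilde\theta$ and $e=G^{+\intercal}a/\|G^{+\intercal}a\|$. The vector $e$ lies in the column space of $G$, and $a^\intercal u=\|a^\intercal G^+\|\,e^\intercal Gu$. It suffices to show that $e^\intercal Gu=o_P(n^{-1/2})$.

In the jump case, (A.14) gives
$$e^\intercal Gu=e^\intercal M_n(\widehat\theta)-e^\intercal\nu(\widehat\theta)-e^\intercal\{T(\widehat\theta)-T(\theta_n)\}.$$
The first term is $o_P(n^{-1/2})$ by Lemma A.7. So is the second, by Lemma A.6 and (A.13). By (A.7) and (A.8), with probability tending to one, the absolute value of the third is
$$\lesssim q/n+(\sqrt q+d)\delta/\sqrt n+\sqrt d\,\delta^2\ll n^{-1/2}.$$

In the smooth case, insert (A.7)–(A.9) into (A.15), and use $\|u\|\le2\kappa_n$ and $\|u\|\le L\|Gu\|$. This gives
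$$\|Gu\|^2\le3\{Q_n(\widehat\theta)-Q_n(\widetilde\theta)\}_++CL^C\{(q/n)^2+(q/n)\|Gu\|+\varepsilon_n^{1/2}\|Gu\|^2\}.$$
The first term on the right is $o_P(n^{-1})$, and $q/n\ll n^{-1/2}$. Hence $\|Gu\|=o_P(n^{-1/2})$.

(ii) Let $B=\Sigma_n^{-1}\Gamma G^+$. Then $\|B\|\le c^{-1/2}$ and $B\Xi B^\intercal=I_{r+s}$. In both cases $\|\widehat\theta-\theta_n\|\lesssim\sqrt{q/n}$ with probability tending to one. Part (i), applied to the rows of $\Sigma_n^{-1}\Gamma$, and Assumption 3.5 give
$$\sqrt n\,\Sigma_n^{-1}\{\Lambda(\widehat\theta)-\Lambda_0\}=-\sum_in^{-1/2}B\{m_i(\theta_n)-\mu_n\}+o_P(1).$$
The summands have norm $\lesssim c^{-1/2}\sqrt{q/n}$, so the Lindeberg–Feller theorem applies. □

*Proof of Theorem 3.3.* Let $k=d-1$, and let $Z$ be uniform on $[0,1)$. Divide this interval into $k$ equal cells, and let $\Phi_k$ be $\sqrt k$ times the vector of cell indicators. Let $\epsilon_0$, $\epsilon_1$ and the entries of a vector $\chi$ be independent symmetric signs, independent of $Z$. Write $\mathbb P_n$ for the sample mean. With probability tending to one, every cell contains between $n/(2k)$ and $2n/k$ observations. We work on that event.

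(i) *The model.* Let $\zeta(z)$ equal $1$ on the left half of each cell and $-1$ on the right half. Put
$$\gamma=\sqrt{q/n},\qquad g=\gamma\zeta,\qquad\alpha=0,\qquad X=1,\qquad Y^\circ=g(Z)+\epsilon_0.$$
Let $Y$ be standard logistic and independent of all other variables. With $\chi$ of dimension $q-d-1$, take
$$m(V,x_1,x_2)=\begin{pmatrix}\epsilon_11(Y\le x_2)-x_1\\\Phi_k(Z)(Y^\circ-x_2)\\\zeta(Z)(Y^\circ-x_2)+\epsilon_11(Y\le x_2)\\\chi\end{pmatrix}.$$
This has the form (1.2) with $\rho=(x_1,Y^\circ-x_2,0,1)^\intercal$, $\iota=(0,0,1,0)^\intercal$ and $\ell=(0,1)^\intercal$. The restriction (1.1) holds exactly, and $M(\theta)=(-\mathbf a,-\mathbf b^\intercal,\gamma,0)^\intercal$.

Take $\theta_n=0$, which equals $(\alpha,\beta^\intercal)^\intercal$. Then
$$G^\intercal G=I_d,\quad G^\intercal\mu_n=0,\quad\|\mu_n\|=\gamma,\quad\|W^\intercal\mu_n\|=\sqrt2\,\gamma,\quad\|\mathbb EWW^\intercal\|\le3.$$
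Assumptions 3.1–3.3 and 3.5 follow, with $\Sigma_n^2=1/2$.

*Preliminary rates.* Put $N(\mathbf b)=\mathbb P_n[\epsilon_11(Y\le\mathbf b^\intercal\Phi_k(Z))]$. Let $\check{\mathbf b}=O_P(\sqrt{k/n})$ be the least squares coefficient of $Y^\circ$ on $\Phi_k(Z)$. The second block of $M_n$ has norm between $\frac12\|\mathbf b-\check{\mathbf b}\|$ and $2\|\mathbf b-\check{\mathbf b}\|$.

We have $\|\mathbb P_n[\zeta\Phi_k]\|=O_P(\sqrt{k/n})$ and $qk\le n$. So, at any random $\mathbf b=O_P(\gamma)$, the third block equals
$$\gamma+N(\mathbf b)+O_P(n^{-1/2}).\tag{B.1}$$
Since $Q_n(0)=O_P(\gamma^2)$, the second, third and first blocks show in turn that $\widehat\beta$, $N(\widehat\beta)$ and $\widehat\alpha$ are $O_P(\gamma)$. As $\gamma=o(\kappa_n)$, we get $P(\widehat\theta\in\mathcal N_n)\to1$. Only the first block involves $\mathbf a$, so Assumption 2.1 also gives
$$\widehat\alpha=N(\widehat\beta)+o_P(n^{-1/2}).\tag{B.2}$$

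*A competing point.* Let $\Delta=c_0(qk)^{1/3}n^{-2/3}$ for a small constant $c_0$. Let $t_j\in[-2,2]$ be the least squares fitted value in cell $j$, and put
$$H_j=\sum_{i:\,Z_i\in\text{cell }j}\epsilon_{1i}1(t_j<Y_i\le t_j+\Delta).$$
Obtain $\mathbf b'$ from $\check{\mathbf b}$ by raising the fitted value by $\Delta$ in each cell with $H_j<0$. Then $\|\mathbf b'-\check{\mathbf b}\|\le\Delta=O(\gamma)$ and
$$N(\mathbf b')=N(\check{\mathbf b})-\frac1n\sum_j(H_j)_-.$$

Condition on all $(Z_i,Y_i^\circ)$. The $H_j$ are independent and symmetric, with
$$\mathbb EH_j^2\asymp n\Delta/k\to\infty,\qquad\mathbb EH_j^4\le\mathbb EH_j^2+3(\mathbb EH_j^2)^2.$$
Hölder's inequality gives $\mathbb E(H_j)_-\asymp\sqrt{n\Delta/k}$. The variance of $n^{-1}\sum_j(H_j)_-$ is $O(\Delta/n)$, and $N(\check{\mathbf b})=O_P(n^{-1/2})$. Therefore
$$N(\mathbf b')=-x_n+O_P(n^{-1/2}),\qquad x_n\asymp\sqrt{k\Delta/n},$$
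with constants in $\asymp$ that do not depend on $c_0$.

Since $\gamma x_n\asymp c_0^{-3/2}\Delta^2$, we can fix $c_0$ so that $4\Delta^2\le\gamma x_n/2$. We then have
$$x_n/\gamma\to0,\qquad\sqrt n\,x_n\asymp(q^{1/2}k^2/n)^{1/3}\to\infty.$$
At $\theta'=(N(\mathbf b'),\mathbf b'^\intercal)^\intercal$, (B.1) gives
$$Q_n(\theta')-\|\mathbb P_n\chi\|^2\le\tfrac12\gamma x_n+\{\gamma-x_n+o_P(x_n)\}^2=\gamma^2-\{\tfrac32+o_P(1)\}\gamma x_n.$$

By Assumption 2.1, with probability tending to one the square of the third block at $\widehat\theta$ is at most $\gamma^2-\gamma x_n\le(\gamma-x_n/2)^2$. From (B.1) and (B.2), $\widehat\alpha\le-x_n/2+O_P(n^{-1/2})$. This proves (i).

(ii) Let $\chi$ have dimension $q-d$. Take $X=1+\epsilon_1$, $\alpha=0$, $g=0$ and
$$m(V,x_1,x_2)=\begin{pmatrix}(1,\chi^\intercal)^\intercal(\epsilon_1-x_1)\\\Phi_k(Z)(\epsilon_0-x_2)\end{pmatrix}.$$
The assumptions hold with $\theta_n=0$, $\mu_n=0$, $G^\intercal G=I_d$ and $\Sigma_n^2=1$. The criterion is quadratic and separates in $\mathbf a$ and $\mathbf b$. Thus $\widehat\beta=O_P(\sqrt{k/n})$.

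Put $\bar\epsilon=\mathbb P_n\epsilon_1$, $A_1=\mathbb P_n\chi$ and $A_2=\mathbb P_n[\chi\epsilon_1]$. Then
$$\widehat\alpha=\frac{\bar\epsilon+\bar\epsilon^2+A_1^\intercal A_2+\|A_2\|^2}{(1+\bar\epsilon)^2+\|A_1+A_2\|^2}+o_P(n^{-1/2}).$$
Given the $\epsilon_{1i}$, both $A_1^\intercal A_2$ and $\|A_2\|^2$ are sums of $q-d$ independent terms with variance $O(n^{-2})$. The terms have means $\bar\epsilon/n$ and $1/n$, respectively. The denominator tends to one in probability, so $\sqrt n\,\widehat\alpha=\sqrt n\,\bar\epsilon+c+o_P(1)$. These rates also give $P(\widehat\theta\in\mathcal N_n)\to1$. □

*Proof of Theorem 4.1.* All bounds hold with probability tending to one. First evaluate $\widehat G$ and $\widehat\Xi$ at $\theta_n$ instead of $\widehat\theta$. By (F2) and the Lipschitz property of $f_i$, their errors are $\lesssim h+\sqrt{q/(nh)}$ and $\lesssim\sqrt{q/n}$, respectively.

Let $z=|\widehat\theta-\theta_n|_*$. In the smooth case $z\lesssim\sqrt{d/n}$, and moving to $\widehat\theta$ changes both matrices by $\lesssim z$.

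In the jump case $z\lesssim\sqrt d\,\delta\lesssim n^{-7/40}\ll h$. The kernel and indicator terms can change only for observations with $\chi_i=1$, where $\chi_i=1(|Y_i-R_i^\intercal\theta_n|\le2h)$. By (F2),
$$\Big\|\sum\chi_iW_iW_i^\intercal\Big\|+\Big\|\sum\chi_iD_iD_i^\intercal\Big\|\lesssim nh.$$
The Cauchy–Schwarz inequality then bounds the changes in $\widehat G$ and $\widehat\Xi$ by $\lesssim z/h$ and $\lesssim h$.

In both cases $\|\widehat G-G\|+\|\widehat\Xi-\Xi\|\ll1$, and hence $\|\widehat G^+-G^+\|\ll1$. Since $\|\Sigma_n^{-1}\Gamma\|=\|BG\|\lesssim c^{-1/2}$, it follows that $\Sigma_n^{-1}\widehat\Sigma_n^2\Sigma_n^{-1}\to_PI_{r+s}$. Theorem 3.2(ii) completes the proof. □
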